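# The Computational Price of Positioning Movable Antennas on a Rail: A Five-Halves Law

Claude

*Autonomous unpublished manuscript*

**Abstract**—A movable antenna (MA) array can be positioned without channel knowledge by learning the rate with a kernel that couples the antennas in pairs. The known regret guarantee for this approach presupposes an exact maximization over all configurations. We ask how much computation this premise hides, given that antennas sharing a rail cannot pass one another. Let $S$ be the length of rail left free by the spacing constraints. For $S\le n/\log n$, we give an algorithm that runs in time $2^{O(n)}\mathrm{poly}(M)$ and maximizes any reward of unit kernel norm over $M$ antennas to within $O(S^2n^{-5/2})$. Under the gap exponential time hypothesis (Gap-ETH), this error is optimal up to a constant factor. The comparable error for unordered variables is about $n^{-1/2}$. Under the same hypothesis, and for moderate array size and drift, the best worst-case regret of a polynomial-time policy over $T$ slots is of order $S^2T/\log^{5/2}T$. Efficient positioning can therefore attain sublinear regret, but cannot save a power of $T$.

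**Index Terms**—Movable antenna, kernelized bandits, approximation scheme, dynamic regret.

## I. Introduction

A movable antenna (MA) array improves its channel by sliding its elements along a rail [1]. Without channel state information, the positions must be learned from the achieved rate. Choi, Tae, Lee, and Hong cast this task as a kernelized bandit, first for one antenna [2] and then for $M$ antennas [3]. For the array they introduced a compositional kernel, with one component per antenna and one per pair. They derived a regret bound of $\tilde O(M^{5/4}T^{7/8}V_T^{1/8})$, where $V_T$ measures the drift.

That bound assumes that an acquisition function is maximized exactly in every slot. The authors note that pairwise problems are NP-hard in general, substitute coordinate ascent, and observe that its shortfall is added to the regret. Other kernelized bandit algorithms [4], [5] do not remove the difficulty, since their running time grows with the number of candidate configurations. Optimistic selection is known to be hard already for linear rewards [6], but this says nothing about other policies.

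General hardness does not settle the matter, because the present problem is restricted: the reward has bounded kernel norm, its components are smooth, and the antennas are ordered. We therefore ask *how accurately an array can be positioned with a given amount of computation, and whether the ordering helps or hurts.*

Two neighboring cases are understood. Without pairwise terms, dynamic programming along the rail solves the discretized problem exactly [7]. Without ordering, the closest problem is binary quadratic optimization with a Frobenius bound on the couplings. There, time $2^{O(n)}$ gives a normalized error of about $n^{-1/2}$ [8], [9], and Jain, Koehler, and Risteski show this to be essentially tight under Gap-ETH [9].

Neither result extends directly. First, dynamic programming cannot carry the couplings between distant antennas. Second, rounding the antennas independently destroys their order. Third, hardness proofs need binary choices, whereas smooth components of bounded norm create only very shallow double wells at small scales. This paper overcomes these obstacles and contributes the following.

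- We propose *anchored segment ascent*, which attains error $O(S^2n^{-5/2})$ in time $2^{O(n)}\mathrm{poly}(M)$. An ordered array can be located to within $S/n$ using $O(n)$ bits. The unary terms are then handled by dynamic programming, which leaves a quadratic term of size $(S/n)^2$. A further $O(n)$ bits reduce that term by a factor $\sqrt n$.
- We prove a matching lower bound under Gap-ETH. The reduction uses half of the antennas as walls for the other half, so that the ordering itself supplies the binary choices.
- We determine the order of the polynomial-time regret, with noisy feedback, drift, limited speed, and actuation energy included.

Several ingredients are classical: the metric entropy of monotone functions and their wavelet coding [10], [11], enumeration along leading eigenvectors [12], dynamic programming with rounded states [13], Möbius inversion, and periodic restarts [14]. To our knowledge, the exponent $5/2$, the ascent that attains it without logarithmic loss, and the matching reduction are new.

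Section II states the model and the question. Section III presents the algorithm, Section IV proves the bounds, and Section V concludes.

*Notation:* $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean and Frobenius norms, and $\|\mathbf z\|_{\mathbf W}^2=\mathbf z^{\mathsf T}\mathbf W\mathbf z$. Logarithms are binary, and $\tilde O$ hides powers of $\log T$. The positive constants $c,C$ may change between occurrences but never depend on $M,S,n,T$, or the reward. A function is *unary* if it is a sum of terms that each depend on one antenna.

## II. System Model and Problem Formulation

We restate the model of [3] in coordinates that expose the ordering, and then add a computational budget.

### A. System Model

The positions $x_1,\dots,x_M\in[0,D]$ satisfy $x_{m+1}-x_m\ge d$. With $y_m=x_m-(m-1)d$, the configuration space becomes
$$
\mathcal Y=\{\mathbf y:0\le y_1\le\dots\le y_M\le S\},\qquad S=D-(M-1)d .
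$$
We call $S$ the *slack* and take it to be a positive integer in a fixed unit, such as half a wavelength. At unit output scale, the kernel of [3] is
$$
k(\mathbf y,\mathbf y')=\nu\Big[\sum_m k_1(y_m-y_m')+\sum_{i<j}k_2(y_i-y_i',\,y_j-y_j')\Big],
$$
where $\nu=2/(M(M+1))$ and $k_2(a,b)=k_1(a)k_1(b)e^{-(a-b)^2/2\varsigma_{\mathrm p}^2}$. The kernel $k_1$ is a positive combination of a constant, a Gaussian, and Gaussian-damped cosines, with $k_1(0)=1$ [2].

We use three properties of these kernels.

**(K1)** By Aronszajn's theorem on sums of kernels [15], $g$ has reproducing kernel Hilbert space (RKHS) norm $\|g\|_k\le1$ if and only if it has a representation
$$
g(\mathbf y)=\sum_m f_m(y_m)+\sum_{i<j}f_{ij}(y_i,y_j),\qquad \sum_m\|f_m\|_{k_1}^2+\sum_{i<j}\|f_{ij}\|_{k_2}^2\le\nu. \tag{1}
$$
In that case $|g|\le1$.

**(K2)** Since $k_1$ and $k_2$ are smooth and stationary, each derivative of a component is uniformly bounded by a constant times its RKHS norm.

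**(K3)** Let $\psi(a)=e^{-a^2/w^2}$ for a sufficiently large constant $w$. All translates of
$$
\psi(a)\psi(b)\qquad\text{and}\qquad \chi(a,b)=(a-b)^2\psi(a)\psi(b)
$$
have $k_2$-norm at most $C$. Indeed, $k_2$ is a nondegenerate Gaussian kernel plus a positive semidefinite kernel. For large $w$, the squared Fourier transforms of both functions are integrable against the reciprocal of that Gaussian's spectral density.

### B. Problem Formulation

In the *offline problem*, an algorithm can evaluate the components in (1). It must return an *$\varepsilon$-optimal* configuration, meaning one with $g(\mathbf y)\ge\max_{\mathcal Y}g-\varepsilon$. Running times count evaluations and arithmetic operations. We treat eigendecompositions as exact polynomial-time steps; the inequalities below tolerate inverse-polynomial numerical errors.

In the *online problem* of [3], a policy chooses $\mathbf y_t\in\mathcal Y$ with $\|\mathbf y_t-\mathbf y_{t-1}\|_\infty\le\rho_{\max}$ and observes $r_t=g_t(\mathbf y_t)+\epsilon_t$. Its dynamic regret is
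$$
\mathcal R_T=\mathrm{OPT}_T-\sum_{t=1}^T\big(g_t(\mathbf y_t)-c_{\mathrm e}\|\mathbf y_t-\mathbf y_{t-1}\|_1\big),
$$
where $\mathrm{OPT}_T$ is the largest value of the same sum over feasible trajectories from $\mathbf y_0$. The stroke $\rho_{\max}$ and the energy price $c_{\mathrm e}$ are constants. A policy is *efficient* if its total running time is polynomial in $M$ and $T$.

Both problems turn out to be governed by
$$
\varepsilon_n\triangleq S^2n^{-5/2}.
$$

## III. Anchored Segment Ascent

Fix an integer $n\ge4$ with $S\le n/\log n$, and put
$$
\tau=n^{-1/2},\qquad R=4S/n,\qquad h=n^{-3}.
$$
The algorithm writes the reward as a quadratic form, guesses an anchor near the optimum, and ascends a penalized reward.

### A. Reduction to a Quadratic Form

Divide the array into $L\le n^5$ *groups* of $\lceil M/n^5\rceil$ consecutive antennas, the last possibly smaller. The *lattice* $\mathcal Y_n$ consists of the configurations that are constant on each group and take values in $h\mathbb Z$.

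A *cell* is specified by a nondecreasing vector $\boldsymbol\ell\in\{0,\dots,S-1\}^M$ that is constant on groups. It contains the lattice points with $\ell_m\le y_m\le\ell_m+1$ for all $m$. The cells cover $\mathcal Y_n$.

For $z\in[0,1]$ define the spline features
$$
\boldsymbol\varphi(z)=\big(1,\ z,\ \{\sqrt h\,(z-a)_+\}_{a=h,2h,\dots,1-h}\big).
$$
They have norm at most $\sqrt3$ and are $\sqrt2$-Lipschitz. By piecewise linear interpolation, every function $f$ on the grid is a linear combination of these features, with coefficients
$$
f(0),\qquad \frac{f(h)-f(0)}h,\qquad \sqrt h\,\frac{f(a+h)-2f(a)+f(a-h)}{h^2}.
$$
Applying this in both variables gives $f_{ij}(\ell_i+z,\ell_j+z')=\boldsymbol\varphi(z)^{\mathsf T}\mathbf C_{ij}\boldsymbol\varphi(z')$ on the grid. Each difference quotient is an average of a derivative, and the squared weights multiplying the quotients sum to at most $9$. Hence $\|\mathbf C_{ij}\|_F\le C\|f_{ij}\|_{k_2}$ by (K2).

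Let $\boldsymbol\Phi(\mathbf y)=M^{-1/2}(\boldsymbol\varphi(y_m-\ell_m))_{m\le M}$. Let $\mathbf A$ be the symmetric matrix with blocks $\frac M2\mathbf C_{ij}$ for $i<j$ and zero diagonal blocks. On the cell,
$$
g(\mathbf y)=u(\mathbf y)+\boldsymbol\Phi(\mathbf y)^{\mathsf T}\mathbf A\,\boldsymbol\Phi(\mathbf y), \tag{2}
$$
where $u$ is unary and bounded. By (1), $\|\mathbf A\|_F^2\le CM^2\nu\le C$. After dividing $g$ by a constant, we may assume $\|\mathbf A\|_F\le1$.

### B. Locating the Array with $O(n)$ Bits

Identify $\mathbf y$ with the function on $[0,1)$ that equals $y_m$ on $[(m-1)/M,m/M)$. Its Haar coefficient on a dyadic interval of length $2^{-j}$ is, in magnitude, at most $2^{-j/2}$ times its oscillation there. Because $\mathbf y$ is monotone, the coefficients of level $j$ have absolute sum at most $2^{-j/2}S$.

Let $\omega=Sn^{-3/2}$. Let $\mathcal N$ be the set of functions that obey these level bounds, have mean in $[0,S]$, and have their mean and all Haar coefficients in $\omega\mathbb Z$.

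Given a cell and a member of $\mathcal N$, average the member over each antenna's interval and clip the result to $[\ell_m,\ell_m+1]$. Applying $\boldsymbol\Phi$ gives a vector $\mathbf v_0$, which we call a *center*.

### C. Segments, Anchors, and Ascent

Moving one antenna at a time is not enough. If $\mathbf y=\mathbf 0$ and the last antenna prefers to stay, no antenna moves, however much the others would gain. We therefore move whole segments of the array.

*Segments.* Let $\mathbf Q=(\mathbf A^2)^{1/2}$, so that $-\mathbf Q\preceq\mathbf A\preceq\mathbf Q$ and $\|\mathbf Q\|_F\le1$. Give each group a weight equal to the squared Frobenius norm of its rows of $\mathbf Q$. Scanning from left to right, call a group a *post* if the cumulative weight reaches or passes a new positive multiple of $\tau$ there.

There are at most $\sqrt n$ posts. The maximal runs of the other groups are the *segments*. There are at most $2\sqrt n$ segments, each of weight less than $\tau$. Once the posts are placed, the ordering imposes no constraint between different segments.

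Let $\mathbf B\succeq0$ retain the diagonal block of $\mathbf Q$ on each segment and vanish elsewhere. Let $\tilde{\mathbf B}$ be $\mathbf B$ with all eigenvalues at most $\tau$ set to zero. Then
$$
0\preceq\tilde{\mathbf B}\preceq\mathbf B\preceq\tilde{\mathbf B}+\tau\mathbf I . \tag{3}
$$
Each block of $\tilde{\mathbf B}$ has rank less than $\tau/\tau^2=\sqrt n$.

*Anchors.* Let $\mathbf W=\mathbf Q+\mathbf B+\tau\mathbf I$ have eigenvalues $\mu_1\ge\mu_2\ge\cdots$ and orthonormal eigenvectors $\mathbf w_j$. An *anchor* is a vector
$$
\mathbf v=\mathbf v_0+\sum_{j\le n}\kappa_j\zeta_j\mathbf w_j,\qquad \zeta_j=R\sqrt{\frac{\tau}{n\mu_j}}, \tag{4}
$$
with integers $\kappa_j$ such that $\sum_j|\kappa_j|\le2n$ and $\|\mathbf v-\mathbf v_0\|\le R$.

*Ascent.* Write $\boldsymbol\delta=\boldsymbol\Phi(\mathbf y)-\mathbf v$. Expanding (2) gives $g=u_{\mathbf v}+\boldsymbol\delta^{\mathsf T}\mathbf A\boldsymbol\delta$ with $u_{\mathbf v}$ unary. The penalized reward is
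$$
F(\mathbf y)=u_{\mathbf v}(\mathbf y)-\boldsymbol\delta^{\mathsf T}(\mathbf Q-\mathbf B)\boldsymbol\delta-3\,\boldsymbol\delta^{\mathsf T}(\tilde{\mathbf B}+\tau\mathbf I)\boldsymbol\delta . \tag{5}
$$

**Algorithm 1 (Anchored segment ascent).** Put $\gamma=R^2/n$. For every cell, center, anchor, and feasible placement of the posts:

1. Start from any point of the cell with that placement of the posts.
2. For each segment, with all other groups fixed, find a placement within the cell that maximizes $F$ to within $\gamma$.
3. If one of these placements increases $F$ by more than $\gamma$, adopt it and return to step 2. Otherwise record the current configuration.

Output the recorded configuration with the largest value of $g$.

### D. Complexity

There are at most $(L+1)^S=2^{O(n)}$ cells, since $S\log n\le n$. Each has $2^{O(n)}$ centers by Lemma 1 below. Each center has at most $2^n\binom{3n}{n}$ anchors, and the posts have $n^{O(\sqrt n)}$ placements. Since $|F|\le C$, every ascent stops after $O(1/\gamma)=O(n^3)$ moves.

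It remains to implement step 2. The diagonal block of $\mathbf Q-\mathbf B$ on a segment vanishes, and $\|\boldsymbol\delta\|^2$ is unary. As a function of the positions $z_i$ of the groups in one segment, $F$ therefore has the form
$$
\sum_i u_i(z_i)-\Big\|\sum_i\mathbf b_i(z_i)\Big\|^2 .
$$
The vectors $\mathbf b_i$ have fewer than $\sqrt n$ coordinates. Their partial sums are bounded, because $\|\boldsymbol\delta\|\le C$ and $\tilde{\mathbf B}\preceq\mathbf I$.

Round their coordinates to multiples of $n^{-C}$, with $C$ large enough that the objective changes by at most $\gamma/2$. This is possible because a segment has at most $n^5$ groups. Dynamic programming solves the rounded problem exactly: it stores the best unary value for each group, position, and partial sum. There are $n^{O(\sqrt n)}$ such states.

The total running time is thus $2^{O(n)}\mathrm{poly}(M)$.

## IV. Accuracy and Regret Analysis

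Lemmas 1 and 2 bound the error of Algorithm 1, and Lemma 3 obtains its input from rate reports. Lemma 4 constructs the hard instances.

### A. Preliminaries

The first two assumptions are those of [3], with the norm bound set to one. The third is used only for lower bounds.

**Assumption 1 (Reward).** The rewards are fixed in advance and satisfy $g_t\ge0$ and $\|g_t\|_k\le1$. Their variation is $V_T=\sum_{t\ge2}\|g_t-g_{t-1}\|_\infty$.

**Assumption 2 (Noise).** Given the past, $\epsilon_t$ has mean zero and is sub-Gaussian with a fixed parameter.

**Assumption 3 (Hardness of cuts).** There are constants $\alpha>0$ and $\Delta$ with the following property. No randomized algorithm running in time $O(2^{\alpha N})$ finds, with probability at least $2/3$, a cut within $\alpha N$ edges of the maximum in every $N$-vertex graph of degree at most $\Delta$.

Randomized Gap-ETH [16], [17] states that, for some fixed positive fraction, exponential time is needed to distinguish satisfiable 3-CNF formulas with linearly many clauses from those in which every assignment violates that fraction of the clauses. It implies Assumption 3 through the linear-size reductions of [18].

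### B. Accuracy of the Ascent

**Lemma 1 (Lattice and centers).** *If $\|g\|_k\le1$, then $\max_{\mathcal Y_n}g\ge\max_{\mathcal Y}g-C\varepsilon_n$. The set $\mathcal N$ can be listed in time $2^{O(n)}$. Every point $\mathbf y$ of a cell satisfies $\|\boldsymbol\Phi(\mathbf y)-\mathbf v_0\|\le R$ for some center of that cell.*

*Proof:* By (1), (K2), and the Cauchy–Schwarz inequality,
$$
|g(\mathbf y)-g(\mathbf y')|\le CM^{-1/2}\|\mathbf y-\mathbf y'\|.
$$
Replace each $y_m$ by the first value in its group. Fewer than $M/n^5$ antennas move in each group, and the oscillations of the groups sum to at most $S$. The squared displacement is therefore at most $MS^2/n^5$. Rounding down to the grid moves each antenna by at most $h$ more. Since $Sn^{-5/2}+h\le2\varepsilon_n$, the first claim follows.

Put $\theta_j=2^j/n$ and $m_j=\min(\theta_j,\theta_j^{-1/2})$. In units of $\omega$, level $j$ of a member of $\mathcal N$ is an integer vector of dimension $n\theta_j$ and $\ell_1$ norm at most $n\theta_j^{-1/2}$. In particular, it vanishes when $2^j>n^3$.

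At most $2^{\min(a,b)}\binom{a+b}{a}$ integer vectors have dimension $a$ and $\ell_1$ norm at most $b$. Hence
$$
\log|\mathcal N|\le C\log n+Cn\sum_j m_j(1+|\log\theta_j|)=O(n),
$$
and the members can be listed level by level.

Finally, round the mean and the Haar coefficients of $\mathbf y$ toward zero to multiples of $\omega$. The result lies in $\mathcal N$. Its squared $L^2$ distance from $\mathbf y$ is at most
$$
\omega^2+\sum_j\min\big(2^j\omega^2,\ \omega2^{-j/2}S\big)\le\frac{S^2}{n^2}\Big(1+\sum_jm_j\Big)\le\frac{7S^2}{n^2}.
$$
Averaging and clipping do not increase this distance. As $\boldsymbol\varphi$ is $\sqrt2$-Lipschitz, the resulting center is within $\sqrt{14}\,S/n\le R$ of $\boldsymbol\Phi(\mathbf y)$. ∎

The next lemma shows that, for the right anchor and posts, the ascent cannot stop at a poor configuration.

**Lemma 2 (Ascent).** *Let $\mathbf y^\star$ lie in a cell, with $\|\boldsymbol\Phi(\mathbf y^\star)-\mathbf v_0\|\le R$ for a center $\mathbf v_0$. Then Algorithm 1 records a configuration $\mathbf y$ with*
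$$
g(\mathbf y)\ge g(\mathbf y^\star)-24\,\tau R^2 .
$$

*Proof:* We first choose the anchor. Since $\|\mathbf Q+\mathbf B\|_F\le2$, we have $\mu_j\le3\tau$ for $j>n$, and $\sum_{j\le n}\mu_j\le3\sqrt n$.

For $j\le n$, round the coordinate of $\boldsymbol\Phi(\mathbf y^\star)-\mathbf v_0$ along $\mathbf w_j$ toward zero to a multiple $\kappa_j\zeta_j$. By Cauchy–Schwarz,
$$
\sum_{j\le n}|\kappa_j|\le R\Big(\sum_{j\le n}\zeta_j^{-2}\Big)^{1/2}\le\sqrt3\,n .
$$
Rounding toward zero also ensures $\|\mathbf v-\mathbf v_0\|\le R$, so (4) is an anchor. With $\boldsymbol\delta^\star=\boldsymbol\Phi(\mathbf y^\star)-\mathbf v$,
$$
\|\boldsymbol\delta^\star\|_{\mathbf W}^2\le\sum_{j\le n}\mu_j\zeta_j^2+3\tau R^2=4\tau R^2. \tag{6}
$$

Next, (3), (5), and $-\mathbf Q\preceq\mathbf A\preceq\mathbf Q$ give, throughout the cell,
$$
g-3\|\boldsymbol\delta\|_{\mathbf W}^2\ \le\ F\ \le\ g-2\|\boldsymbol\delta\|_{\mathbf B}^2. \tag{7}
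$$

Consider the run that uses this anchor and places the posts as in $\mathbf y^\star$. Let $\mathbf y$ be the configuration it records, with offset $\boldsymbol\delta$. For each segment $I$, obtain $\mathbf y^I$ from $\mathbf y$ by copying that segment from $\mathbf y^\star$. This is feasible because the posts agree. The stopping rule gives $F(\mathbf y^I)-F(\mathbf y)\le2\gamma$.

The vector $\mathbf e=\boldsymbol\delta^\star-\boldsymbol\delta$ vanishes on the posts. The only terms of $F$ that couple distinct segments are the bilinear terms of $-\boldsymbol\delta^{\mathsf T}(\mathbf Q-\mathbf B)\boldsymbol\delta$. Therefore
$$
\begin{aligned}
F(\mathbf y^\star)-F(\mathbf y)&=\sum_I\big[F(\mathbf y^I)-F(\mathbf y)\big]-\mathbf e^{\mathsf T}(\mathbf Q-\mathbf B)\mathbf e\\
&\le4\sqrt n\,\gamma+\|\mathbf e\|_{\mathbf B}^2\\
&\le4\tau R^2+2\|\boldsymbol\delta^\star\|_{\mathbf B}^2+2\|\boldsymbol\delta\|_{\mathbf B}^2 .
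\end{aligned}
$$
The last term cancels against the one in (7):
$$
g(\mathbf y)\ge F(\mathbf y)+2\|\boldsymbol\delta\|_{\mathbf B}^2\ge g(\mathbf y^\star)-5\|\boldsymbol\delta^\star\|_{\mathbf W}^2-4\tau R^2 .
$$
Substituting (6) completes the proof. ∎

### C. Learning from Packed Subarrays

A *probe* is a lattice configuration with at most five distinct values. Physically, the array is split into at most five tightly packed pieces. The number $P$ of probes is at most $(L+1)^4(S/h+1)^5=n^{O(1)}$, whatever the value of $M$.

**Lemma 3 (Probes).** *Let $\|g\|_k\le1$, and suppose $|\bar r_{\mathbf p}-g(\mathbf p)|\le\eta$ at every probe. Let $\hat g$ minimize*
$$
\sum_{\mathbf p}\big(\hat g(\mathbf p)-\bar r_{\mathbf p}\big)^2+P\eta^2\|\hat g\|_k^2 .
$$
*Then $\|\hat g\|_k\le\sqrt2$, and $|\hat g-g|\le10P^{3/2}\eta$ on $\mathcal Y_n$.*

*Proof:* The objective is at most $2P\eta^2$ at $g$. This gives the norm bound. It also shows that $f=\hat g-g$ is at most $(\sqrt{2P}+1)\eta$ in magnitude at each probe.

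On the lattice, $f$ is a linear combination of indicators $\mathbf 1\{y_i\ge a,\ y_j\ge b\}$. Each equals $\mathbf 1\{\mathbf y\ge\mathbf p\}$, where $\mathbf p$ is the smallest lattice point meeting both conditions. This point has at most two nonzero values. Thus
$$
f=\sum_{\mathbf p}a_{\mathbf p}\mathbf 1\{\mathbf y\ge\mathbf p\},
$$
with the sum over at most $P$ distinct such points.

Fix one of them. Let $J$ consist of the first group of each nonzero plateau of $\mathbf p$, so that $|J|\le2$. For $U\subseteq J$, lowering the groups in $U$ by $h$ gives a probe $\mathbf p^U$. Every lattice point $\mathbf p'$ satisfies
$$
\sum_{U\subseteq J}(-1)^{|U|}\mathbf 1\{\mathbf p^U\ge\mathbf p'\}=\mathbf 1\{\mathbf p'=\mathbf p\}.
$$
Indeed, the left side indicates that $\mathbf p'\le\mathbf p$ with equality on $J$, and monotonicity then forces $\mathbf p'=\mathbf p$.

Hence $a_{\mathbf p}=\sum_U(-1)^{|U|}f(\mathbf p^U)$, and $|f|\le4P(\sqrt{2P}+1)\eta\le10P^{3/2}\eta$. ∎

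### D. Antennas as Walls

**Lemma 4 (Embedding a cut).** *Let a graph have $N$ vertices, with $N$ sufficiently large, degree at most $\Delta$, and maximum cut size $\mathrm{mc}$. For every $S\ge1$ there is an explicit reward $g\ge0$ on $M=2N+1$ antennas, with $\|g\|_k\le1$, such that every $\varepsilon$-optimal configuration yields in polynomial time a cut of size at least*
$$
\mathrm{mc}-C\Big(\frac{N^{7/2}\varepsilon}{S^2}+\sqrt N+\frac{S^2}N\Big). \tag{8}
$$

*Proof:* Put $s=S/N$ and $z_m=y_m-(m-1)s/2$. The odd antennas serve as walls, and antenna $2i$ represents vertex $i$. With $E$ the edge set, define
$$
G(\mathbf y)=N^{-2}\sum_{\substack{m<m'\\ m,m'\text{ odd}}}\psi(z_m)\psi(z_{m'})+N^{-3/2}\sum_{\{i,j\}\in E}\chi(z_{2i},z_{2j}).
$$
This function is nonnegative. By (K3), the squared norms of its components sum to at most
$$
C(N^2N^{-4}+N\cdot N^{-3})\le C\nu .
$$
By (K1), we may take $g=G/C$.

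*A cut gives a configuration.* Set $z_m=0$ for the walls, and $z_{2i}=\pm s/2$ according to a maximum cut. This is feasible. Put $G_0=N^{-2}\binom{N+1}2$. Since $\psi(s/2)^2\ge1-Cs^2$,
$$
\max G\ge G_0+s^2N^{-3/2}\big(\mathrm{mc}-Cs^2N\big). \tag{9}
$$

*A configuration gives a cut.* Take any $\mathbf y\in\mathcal Y$, and put $e_m=\min(1,|z_m|)$ for odd $m$. We have $1-\psi(z_m)\ge ce_m^2$. Also $1-ab\ge\frac12[(1-a)+(1-b)]$ for $a,b\in[0,1]$. The wall term of $G$ is therefore at most
$$
G_0-\frac cN\sum_{m\text{ odd}}e_m^2. \tag{10}
$$

Let $t_i$ be $z_{2i}$ clipped to $[-s/2,s/2]$. The ordering gives
$$
z_{2i-1}-s/2\le z_{2i}\le z_{2i+1}+s/2 .
$$
For an edge $\{i,j\}$, let $e$ be the sum of $e_m$ over the two walls of $i$ and the two walls of $j$. If $e<1$, the ordering implies $|z_{2i}-z_{2j}|\le|t_i-t_j|+e$. If $e\ge1$, we use that $\chi$ is bounded. In both cases,
$$
\chi(z_{2i},z_{2j})\le(t_i-t_j)^2+C(se+e^2).
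$$
Each wall occurs at most $2\Delta$ times over the edges. Together with (10), this gives
$$
G(\mathbf y)\le G_0+N^{-3/2}\sum_{E}(t_i-t_j)^2+\sum_{m\text{ odd}}\Big[CN^{-3/2}(se_m+e_m^2)-\frac cNe_m^2\Big].
$$
For large $N$, each bracket is at most
$$
CN^{-3/2}se_m-\frac c{2N}e_m^2\le Cs^2N^{-2}.
$$

The sum over $E$ is convex in each $t_i$. We can therefore move the $t_i$ to $\pm s/2$, one at a time, without decreasing it. The signs define a cut, of size $\mathrm{cut}(\mathbf y)$, with
$$
G(\mathbf y)\le G_0+s^2N^{-3/2}\big(\mathrm{cut}(\mathbf y)+C\sqrt N\big).
$$
Subtracting this from (9) gives (8). ∎

### E. Main Results

In the lower bounds, $S$ may be a constant or any polynomial-time computable integer function of $n$ or $T$ in the stated range.

**Theorem 1 (Five-halves law).**

*(a) For $S\le n/\log n$, every $M$, and every $g$ with $\|g\|_k\le1$, Algorithm 1 returns a $C\varepsilon_n$-optimal lattice configuration in time $2^{O(n)}\mathrm{poly}(M)$.*

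*(b) Under Assumption 3, for every $a>0$ there is $c>0$ such that the following holds when $S\le n$. For every randomized algorithm with running time $2^{an}\mathrm{poly}(M)$, and for infinitely many $n$, there is a reward $g\ge0$ with $\|g\|_k\le1$ and $M=O(n)$ on which the algorithm is $c\varepsilon_n$-optimal with probability less than $2/3$.*

Equivalently, in the range of part (a), accuracy $\varepsilon$ costs time $2^{\Theta((S^2/\varepsilon)^{2/5})}$, up to a polynomial in $M$.

*Proof:* For (a), apply Lemmas 1 and 2 to a maximizer of $g$ on $\mathcal Y_n$, and note that $\tau R^2=16\varepsilon_n$. The running time was established in Section III-D.

For (b), suppose that an algorithm succeeds for all large $n$. Given an $N$-vertex graph, run it on the reward of Lemma 4 with $n=\lfloor\beta N\rfloor$, where $\beta>0$ is a constant. By (8) and $S\le\beta N$, the resulting cut falls short of the maximum by at most
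$$
C\big(c(2/\beta)^{5/2}N+\sqrt N+\beta^2N\big).
$$
Choose $\beta$ so that $a\beta\le\alpha/2$ and $C\beta^2\le\alpha/3$. Then choose $c$ so that $Cc(2/\beta)^{5/2}\le\alpha/3$. For large $N$, the shortfall is at most $\alpha N$ and the running time is $O(2^{\alpha N})$. This contradicts Assumption 3. ∎

**Theorem 2 (Regret of efficient policies).** *Let Assumptions 1 and 2 hold.*

*(a) Suppose $S\le\log T/\log\log T$, $M\le T$, and $V_T\le V$ for a known $V\in[1,T]$. An efficient policy attains*
$$
\mathbb E[\mathcal R_T]\le C\,\frac{S^2T}{\log^{5/2}T}+\tilde O\big(\sqrt{MTV}\big).
$$

*(b) Suppose $S\le\log T$ and Assumption 3 holds. For every efficient policy there is $c>0$ such that, for infinitely many $T$, some static reward on $M=O(\log T)$ antennas gives*
$$
\mathbb E[\mathcal R_T]\ge c\,\frac{S^2T}{\log^{5/2}T}.
$$

The bounds match for the worst case over $MV\le T^{1-b}$, for any fixed $b\in(0,1)$.

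*Proof:* For (a), put
$$
n=\lceil\log T\rceil,\qquad \eta=P^{-3/2}n^{-5/2},\qquad H=\big\lceil\sqrt{MT/V}\big\rceil.
$$
Divide the horizon into epochs of $H$ slots. In each epoch, visit the probes in a fixed order, allowing $\lceil S/\rho_{\max}\rceil$ slots per move. Straight-line moves are feasible because $\mathcal Y$ is convex.

At each probe, average $\lceil C\eta^{-2}\log T\rceil$ reports. Then compute $\hat g$ of Lemma 3. This is a kernel ridge regression, so its components are obtained from one linear system. Run Algorithm 1 on $\hat g/\sqrt2$, move to its output, and stay there until the epoch ends. Since $2^{O(n)}=T^{O(1)}$, the policy is efficient.

Probing, transit, and energy cost $\tilde O(M)$ per epoch. This also covers an epoch that ends during probing. The total is $\tilde O(MT/H)$.

At most $2V/\eta$ epochs have internal variation above $\eta/2$. They cost $\tilde O(HV)$ altogether.

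With probability at least $1-1/T$, every noise average is at most $\eta/2$ in magnitude. On this event, Lemma 3 applies in each remaining epoch, with $g$ the reward of its first slot. Lemmas 1 and 3 and Theorem 1(a) then show that the held configuration is $C\varepsilon_n$-optimal in every slot of that epoch. The exceptional event adds $O(1)$ in expectation. Summing, and using $\mathrm{OPT}_T\le\sum_t\max g_t$, proves (a).

For (b), simulate the policy for $T=2^n$ slots on the reward of Lemma 4, with $n=\lfloor\beta N\rfloor$ as before. The reports can be rounded at random without bias, which is an admissible noise. The simulation takes time $2^{an}\mathrm{poly}(M)$ for a constant $a$ depending only on the policy.

The oracle can move to a maximizer and stay there. Hence $\mathrm{OPT}_T\ge T\max g-C_0$, where $C_0=c_{\mathrm e}MS+\lceil S/\rho_{\max}\rceil=O(n^2)$. It follows that
$$
0\le T\Big(\max g-\max_{t\le T}g(\mathbf y_t)\Big)\le\mathcal R_T+C_0 .
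$$
Suppose $\mathbb E[\mathcal R_T]\le cT\varepsilon_n$ on these rewards for all large $n$. By Markov's inequality, the best visited configuration is $6c\varepsilon_n$-optimal with probability at least $2/3$. For small $c$, this gives the same contradiction as in Theorem 1(b). ∎

**Remark 1 (On exact target selection).** Theorem 2 does not contradict [3], whose guarantee is conditional on exact maximization. It shows that no efficient substitute for that step, and no other efficient policy, retains a bound $\mathrm{poly}(M)\,T^{1-b}$ for a fixed $b>0$.

This qualitative conclusion needs only $\mathrm{NP}\not\subseteq\mathrm{BPP}$. With $S$ fixed and $T$ a large power of $N$, such a bound would give an $N^{-3}$-optimal configuration. By (8), this yields a cut within $O(\sqrt N)$ of the maximum. On a disjoint union of polynomially many copies of a bounded-degree graph, such a cut is optimal on at least one copy.

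**Remark 2 (Higher orders cost no more).** Suppose that the kernel has smooth stationary components on all sets of at most $q$ antennas, for a fixed $q$, with normalization $\nu=\Theta(M^{-q})$. Then the guarantee of Theorem 1(a) remains attainable for $S\le\sqrt n/\log n$.

The expansion of Section III-A now writes $g$ on a cell as a polynomial in $\boldsymbol\Phi$ whose coefficient tensors have bounded Frobenius norm. Refine the cells to side $O(\tau)$, which leaves $2^{O(S\sqrt n\log n)}=2^{O(n)}$ of them, and clip the centers accordingly. Then $\|\boldsymbol\Phi-\mathbf v_0\|\le C\tau$ throughout each cell.

The second-order Taylor polynomial $g_2$ at $\mathbf v_0$ has the form (2), with $\|\mathbf A\|_F\le C$. Its remainder is cubic, so
$$
|g-g_2|\le C'\tau\|\boldsymbol\Phi-\mathbf v_0\|^2 .
$$
The right side is unary. Apply Lemma 2 to $g_2-C'\tau\|\boldsymbol\Phi-\mathbf v_0\|^2$, which lies below $g$ on the cell and within $2C'\tau R^2$ of it at $\mathbf y^\star$. The exponential cost thus appears with pairs, and its order does not grow when triples are added.

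**Remark 3 (Scope).** The lower bounds concern the RKHS ball for which the guarantee of [3] is stated. We do not claim that the hard rewards are sum rates of physical channels. The upper bounds are asymptotic, and their constants and logarithmic factors are too large for direct implementation. Algorithm 1 maximizes a reward or its estimate; it does not treat the confidence term of [3], which our policy does not need.

## V. Conclusion

We determined the computational cost of positioning an MA array under a compositional kernel. Time $2^{O(n)}$ buys an error of order $S^2n^{-5/2}$, and under Gap-ETH no smaller order is possible. The ordering of the antennas therefore improves on the unordered rate by a factor $(S/n)^2$, while also supplying the constraints that make the problem hard. Online, the resulting worst-case regret of efficient policies is of order $S^2T/\log^{5/2}T$. The exact trade-off for $S>n/\log n$, and its analogue for planar arrays, remain open.
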